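\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ad}{\alpha_\downarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}

\title{Community Detection in Sparse Multi-relational Networks with Mixing Layers: When Pooling Works and How Many Layers It Takes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
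Independent sparse networks on a common vertex set can be pooled: any diverging number of them reveals their common communities, even if each one is below the detectability threshold. We study pooling when every layer follows a block model of bounded degree, but the edges of different layers depend on each other arbitrarily, subject only to strong mixing at a rate $\ad$. For two symmetric communities, every diverging number of layers suffices if a single layer is above the Kesten--Stigum threshold. Below that threshold this is false, however fast the mixing. We also find the number of layers that exact recovery on $n$ vertices requires. It is $T_*^{1+o(1)}$, where $T_*$ is the least $T$ with $n\prod_{2^j\le T}\ad(2^j)\le1$, and a polynomial-time algorithm attains it in general degree-corrected models. For planted partitions with weak signal the transition at $T_*$ is all-or-nothing: below it, no estimator beats random guessing.
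\end{abstract}

\section{Introduction}

Relations among a fixed set of individuals are often recorded many times, as in daily contact networks or repeated brain scans. The result is a \emph{multi-relational network}, a sequence of graphs, called layers, on the same vertices. A main reason to collect such data is that communities which cannot be seen in one layer may be seen in many.

For one layer the limits are well understood. Consider two equal communities with edge probabilities $a/n$ within and $b/n$ between. One can beat random guessing if $(a-b)^2>2(a+b)$ \cite{Mas,MNS18}, and one cannot if the inequality is reversed \cite{MNS15}. This is the detectability, or Kesten--Stigum, threshold.

With $T$ independent layers this threshold disappears. In the example, the sum of the layers gives consistent recovery as soon as $T\to\infty$ \cite{BC18}; see also \cite{PC}. Bhattacharyya and Chatterjee \cite{BC20} and Lei and Lin \cite{LL} handle a mixture of assortative and disassortative layers by summing squared adjacency matrices. Later work treats vanishing degrees, where a computational barrier appears \cite{LZZ,VL}, and layers with correlated labels \cite{GHL}.

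Layers are rarely independent. In \cite{BC20} the connectivity matrices form a stochastic process whose correlations may decay at any rate, but the layers are independent given these matrices. That paper asks what happens when the edges of one layer depend on the edges of others. The answers we know of assume a particular mechanism, such as independent vertex pairs with Markov dynamics \cite{ADL,JLY} or a latent Gaussian model \cite{SZWW}. \emph{We assume only that each layer is a block model and that the dependence between layers decays with their distance.}

\subsection{Contributions of our work}

Let $\ad(m)$ bound the strong mixing coefficient of the layers at lag $m$, and put
\begin{equation}\label{Tstar}
T_*=T_*(n)=\min\Big\{T\ge1:\ n\prod_{j\ge0:\,2^j\le T}\ad(2^j)\le1\Big\}.
\end{equation}
\begin{itemize}
\item[(a)] \emph{Under mixing, the detectability threshold returns.} Above it, any $T\to\infty$ gives consistent recovery. Below it, for every mixing rate, there is a stationary sequence of $T\to\infty$ layers from which no estimator beats random guessing.
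\item[(b)] \emph{Exact recovery takes $T_*^{1+o(1)}$ layers.} For geometric mixing $T_*\asymp\log n$. For $\ad(m)=(1+m)^{-\gamma}$,
\[
\log_2T_*\sim\sqrt{(2/\gamma)\log_2n}.
\]
The lower bound holds for every choice of connectivity matrices. The upper bound is attained by a polynomial-time algorithm that also finds the number of communities.
\item[(c)] \emph{For weak signals nothing can be recovered earlier.} With $K$ communities and $0<a-b<K$, the worst-case error jumps at $T_*^{1+o(1)}$ from that of random guessing to zero.
\end{itemize}
The lower bounds are the main part of the work. They apply to all estimators, and in each of them every layer has exactly the prescribed block model law. We hide the true partition among false ones that last equally long. These are hidden among many more that last a shorter time, and so on. The past then cannot tell which of its patterns will survive, and so the sequence mixes.

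\subsection{Structure of the paper}

The model is in \S2, the algorithms are in \S3 and the results are in \S4. Open cases are listed in \S5. The appendices contain all proofs.

\section{Multi-relational Network Data and Model}

\subsection{Data and notations}

We observe adjacency matrices $A^{(1)},\dots,A^{(T)}$ of simple graphs on $[n]=\{1,\dots,n\}$. The labels are $z\in[K]^n$, the communities are $\mathcal C_k=\{i:z_i=k\}$, with sizes $n_k$, and $Z$ is the $n\times K$ membership matrix. Limits are as $n\to\infty$, with $T=T_n$. The constants $c,C>0$ may change from line to line.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. For a symmetric matrix $M$, $M_+$ is its positive part, $1_{M>x}$ is a spectral projection, and $\langle M\rangle$ is $M$ with its diagonal set to zero.

Let $\err(\hat z,z)$ be the fraction of misclassified vertices, minimized over permutations of $[K]$. An estimator is \emph{consistent} if $\err\to0$ in probability, and \emph{exact} if $\pr(\err=0)\to1$. It is \emph{no better than chance} if $\pr(\err\le1-1/K-\delta)\to0$ for every $\delta>0$.

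\subsection{Multilayer block models}

A model is a family of laws of the layers, indexed by $z$. We prescribe only the law of each single layer. In the \emph{degree-corrected model} there are weights $\psi_i$ and symmetric, possibly random, matrices $B^{(t)}$. For each $t$, given $B^{(t)}$, the variables $A^{(t)}_{ij}$, $i<j$, are independent with means
\[
\psi_i\psi_jB^{(t)}_{z_iz_j}.
\]
The \emph{stochastic block model} is the case $\psi\equiv1$. The \emph{planted partition} $\mathrm{PP}(K,a,b)$ is the stochastic block model in which every $B^{(t)}$ has $a/n$ on the diagonal and $b/n$ elsewhere.

\subsection{Dependence between layers}

For $\sigma$-fields $\cF$ and $\cG$, let
\[
\alpha(\cF,\cG)=\sup_{E\in\cF,\,F\in\cG}|\pr(E\cap F)-\pr(E)\pr(F)|,
\]
and let $\rho(\cF,\cG)$ be the largest correlation between an $\cF$-measurable and a $\cG$-measurable variable. Then $\alpha\le\rho$; see \cite{Bra}. A \emph{rate} is a positive nonincreasing function $\ad$ that tends to zero and does not depend on $n$.

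A sequence $(X_t)$ is \emph{mixing} if, for all $t$ and $m\ge1$, the coefficient $\alpha$ between $(X_s)_{s\le t}$ and $(X_s)_{s\ge t+m}$ is at most $\ad(m)$. It is \emph{$\rho$-mixing} if the same bound holds for $\rho$. A model is mixing if its layers are mixing for every fixed $z$.

For example, suppose each vertex pair is resampled independently with a fixed probability $q\in(0,1)$ at each step. Then the layers are $\rho$-mixing with $\ad(m)=(1-q)^m$, for all $n$. Mixing in total variation ($\beta$-mixing) does not hold uniformly in $n$ even here, because two layers at a fixed lag share order $n$ edges. This is why we work with $\alpha$ and $\rho$.

The results involving $T_*$ use the following condition.

\medskip\noindent\textbf{Assumption A.} $\ad=e^{-h}$, where $h:[1,\infty)\to(0,\infty)$ is nondecreasing, $h(m)/m$ is nonincreasing, and $h(m)/\log\log m\to\infty$.
\medskip

This covers polynomial, stretched exponential and geometric rates. With $H(T)=\sum_{2^j\le T}h(2^j)$, the number $T_*$ is the least power of two with $H(T_*)\ge\log n$.

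\section{Community Detection Algorithms}

Below, $K$-means refers to any polynomial-time constant-factor approximation, such as \cite{Kan}.

\subsection{Pooling single-layer estimates}

Consider $\mathrm{PP}(2,a,b)$ with uniform random labels, written as $\sigma\in\{\pm1\}^n$, and suppose $(a-b)^2>2(a+b)$. The polynomial-time method of \cite{MNS18} returns $\hat\sigma\in\{\pm1\}^n$ with $|\hat\sigma^\top\sigma|\ge cn$ with probability $1-o(1)$.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item For each $t$, permute the vertices at random, run this method on layer $t$, and undo the permutation. Call the result $\hat\sigma_t$.
\item Apply $2$-means to the rows of $T^{-1}\sum_t\hat\sigma_t\hat\sigma_t^\top$.
\end{enumerate}

\subsection{Refined spherical spectral clustering}

The second algorithm is the spherical method of \cite{BC20}, with the pruning done layer by layer and a refinement added. Its only input is the layers.

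\medskip\noindent\textbf{Algorithm 2.} Let $D=\lceil\log\min(T,n)\rceil$.
\begin{enumerate}
\item In each layer delete all edges at vertices of degree above $D$, obtaining $\tilde A^{(t)}$. Put $Y_t=\langle(\tilde A^{(t)})^2\rangle$ and $Y=T^{-1}\sum_tY_t$.
\item Let $\hat K$ be the number of eigenvalues of $Y$ above $D^{-1/2}$, and let the columns of $\hat U$ be the corresponding eigenvectors. Normalize the nonzero rows of $\hat U$ and apply $\hat K$-means to get $\hat Z$.
\item Repeat $\lceil\log_2n\rceil$ times: compute the profiles $r_i=(Y\hat Z)_{i,*}/(Y\mathbf 1)_i$, average them within each class, and move every vertex to the class with the nearest average.
\end{enumerate}

\section{Theoretical Justification}

In Theorems \ref{KS} and \ref{lower} the labels are independent and uniform on $[K]$. The impossibility statements allow the estimator to know the whole model except $z$.

\subsection{The detectability threshold under mixing}

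\begin{thm}\label{KS}
Fix $a,b>0$ and any rate $\ad$.
\begin{itemize}
\item[(a)] If $(a-b)^2>2(a+b)$, then Algorithm 1 is consistent for all mixing $\mathrm{PP}(2,a,b)$ models with $T\to\infty$.
\item[(b)] If $(a-b)^2<2(a+b)$, then there are stationary mixing $\mathrm{PP}(2,a,b)$ models with $T\to\infty$ in which every estimator is no better than chance.
\end{itemize}
\end{thm}

\begin{rem}
In the models of part (b) even the lag-one coefficient tends to zero. So every event of the past is asymptotically independent of every event of the future, and pooling still fails. Decay of dependence therefore cannot replace the conditional independence assumed in \cite{BC20}.
\end{rem}

\subsection{The number of layers that is necessary}

\begin{thm}\label{lower}
Let Assumption A hold. Fix $K\ge2$ and $\eps\in(0,1)$, and let $T\le T_*^{1-\eps}$.
\begin{itemize}
\item[(a)] If $b\ge0$ and $0<a-b<K$, then there are $\rho$-mixing $\mathrm{PP}(K,a,b)$ models in which every estimator is no better than chance.
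\item[(b)] For any deterministic matrices $B^{(t)}$ with entries uniformly $O(1/n)$, there are $\rho$-mixing stochastic block models with these matrices in which every estimator has $\pr(\err=0)\to0$.
\end{itemize}
\end{thm}

\begin{rem}
A planted partition is the union of a random graph $G(n,b/n)$ and extra edges inside the communities. The condition $a-b<K$ says that the extra edges have no giant component.
\end{rem}

\subsection{Exact recovery of the labels and of the number of communities}

\begin{thm}\label{upper}
Let Assumption A hold and fix $\eps,c_0>0$. Consider mixing degree-corrected models with
\begin{equation}\label{cond}
n_k\ge c_0n,\qquad c_0\le\psi_i\le1,\qquad nB^{(t)}_{kl}\le 1/c_0,\qquad \frac1T\sum_t\E\big(nB^{(t)}\big)^2\succeq c_0I.
\end{equation}
If $T\ge T_*^{1+\eps}$, then Algorithm 2 returns $\hat K=K$ and the true partition with probability $1-o(1)$, uniformly over these models.
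\end{thm}

\begin{rem}
The last condition in \eqref{cond} is that of \cite{LL}. Layers may be assortative, disassortative or rank-deficient, and stationarity is not required.
\end{rem}

A planted partition with $a>b\ge0$ and uniform labels satisfies \eqref{cond} with probability $1-o(1)$. Theorems \ref{lower} and \ref{upper} therefore give the following.

\begin{cor}
Let Assumption A hold and let $0<a-b<K$. In the worst case over mixing $\mathrm{PP}(K,a,b)$ models, exact recovery is possible in polynomial time if $\liminf\log T/\log T_*>1$, and every estimator is no better than chance if $\limsup\log T/\log T_*<1$.
\end{cor}

\section{Conclusion and Future Works}

Under strong mixing, an arbitrarily slow growth of the number of layers is enough above the single-layer detectability threshold and is not enough below it. The number of layers needed for exact recovery is given by \eqref{Tstar}, and for weak signals the same number is needed to beat chance.

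\subsection{Future Works}

Some cases remain open. If $(a-b)^2<2(a+b)$ and $a\ne b$, but $a-b\notin(0,2)$, we show only that the number of layers needed to beat chance diverges and is at most $T_*^{1+o(1)}$. We do not treat the critical case $(a-b)^2=2(a+b)$ or vanishing degrees. The models of Theorem \ref{lower} need not be stationary or Markov, and these subclasses may need fewer layers.

\appendix

\section{Standard facts}

\noindent\textbf{(F1)} \cite{DP} If $\xi$ and $\zeta$ are bounded random vectors in a Hilbert space, measurable with respect to $\cF$ and $\cG$, then
\[
|\E\langle\xi,\zeta\rangle-\langle\E\xi,\E\zeta\rangle|\le10\,\alpha(\cF,\cG)\|\xi\|_\infty\|\zeta\|_\infty .
\]
Hence an average of $L$ consecutive mixing vectors of norm at most one has variance at most $v(L):=21L^{-1/2}+20\ad(\sqrt L)$.

\smallskip\noindent\textbf{(F2)} Passing the terms of a sequence through independent Markov kernels increases neither $\alpha$ nor $\rho$, as one sees by taking conditional expectations. If the pairs $(\xi_i,\zeta_i)$ are independent, then $\rho((\xi_i)_i,(\zeta_i)_i)=\max_i\rho(\xi_i,\zeta_i)$ \cite{Wit}.

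\smallskip\noindent\textbf{(F3)} \cite[Lemma 5.3]{LR} Let $V$ have $n$ rows taking $K$ values, each at least $cn$ times, at mutual distances at least $\Delta$. If $\|\hat V-V\|_F^2=o(n\Delta^2)$, then $K$-means on the rows of $\hat V$ misclassifies $o(n)$ of them.

\smallskip\noindent\textbf{(F4)} Two laws on graphs are equal if both are invariant under community-preserving permutations and they give each orbit the same mass.

\section{Proof of Theorem \ref{KS}}

\subsection{Above the threshold}

Fix $\sigma$ outside a set of probability $o(1)$, so that $n_1/n\to1/2$ and the single-layer method succeeds with conditional probability $1-o(1)$. Because of the random permutation, $M=\E\hat\sigma_t\hat\sigma_t^\top$ has off-diagonal entries of the form $m_{z_iz_j}$. Since $\sigma^\top M\sigma\ge cn^2$, we have $m_{11}+m_{22}-2m_{12}\ge c$. So the two distinct rows of the matrix $(m_{z_iz_j})$ are at distance at least $c\sqrt n$. By (F1) and (F2),
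\[
\E\Big\|T^{-1}\sum_t\hat\sigma_t\hat\sigma_t^\top-M\Big\|_F^2\le n^2v(T)=o(n^2).
\]
Now (F3) proves part (a).

\subsection{Planting many partitions in one layer}

Put $d=(a+b)/2$ and $\lambda=(a-b)/(a+b)$. In part (b) we have $|\lambda|<1$ and $d\lambda^2<1$. Let $P_r$ be the following law of $(\sigma^1,\dots,\sigma^r,G)$. The $\sigma^s$ are independent and uniform on $\{\pm1\}^n$. Given them, the edges of $G$ are independent with probabilities
\[
\frac dn\prod_{s\le r}(1+\lambda\sigma^s_i\sigma^s_j).
\]
Thus $P_1$ is one layer of $\mathrm{PP}(2,a,b)$. The next lemma is a form of quiet planting \cite{KZ}. Its proof iterates the second moment argument of \cite{MNS15}.

\begin{lem}\label{quiet}
Fix $R\ge2$ and $\eta>0$. For large $n$ there is a Markov kernel $\mathsf K$ from $R$-tuples of sign vectors to graphs, symmetric in its $R$ arguments, such that for independent uniform inputs the law of $(\sigma^1,G)$ is within $\eta$ of $P_1$ in total variation.
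\end{lem}

\begin{proof}
Let $X_k$ be the number of $k$-cycles of $G$, for $k\ge3$. Under $P_r$, given sign vectors whose joint empirical distribution tends to the uniform one, the $X_k$ converge to independent Poisson variables with means $d^k(1+\lambda^k)^r/(2k)$. This is the usual cycle count in a block model; see \cite{MNS15,BMNN}.

We use the following result of Janson \cite[Theorem 1]{Jan}. Let $L_n=dQ_n'/dQ_n$. Suppose the $X_k$ converge to independent Poisson variables, with means $\mu_k$ under $Q_n$ and $\mu_k(1+\delta_k)>0$ under $Q_n'$. Suppose also that $\E_{Q_n}L_n^2\to\exp(\sum_k\mu_k\delta_k^2)<\infty$. Then $Q_n$ and $Q_n'$ are mutually contiguous, and under $Q_n$ the ratio $L_n$ converges jointly with the counts to $\prod_k(1+\delta_k)^{X_k}e^{-\mu_k\delta_k}$.

Fix $2\le r\le R$ and condition on $\sigma^1,\dots,\sigma^{r-1}$ as above. Let $L_r$ be the likelihood ratio of $G$ under $P_r$ against $P_{r-1}$. Here $\mu_k=d^k(1+\lambda^k)^{r-1}/(2k)$ and $\delta_k=\lambda^k$. Put $\kappa_{ij}=d\prod_{s<r}(1+\lambda\sigma_i^s\sigma_j^s)$. With $\tau$ a uniform sign vector,
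\[
\E L_r^2=\E_\tau\prod_{i<j}\Big(1+\frac{\lambda^2\kappa_{ij}\tau_i\tau_j}{n-\kappa_{ij}}\Big)
=\E_\tau\exp\Big(\frac{\lambda^2\tau^\top\kappa\tau}{2n}-\frac{\lambda^2\tr\kappa}{2n}-\frac{\lambda^4\|\kappa\|_F^2}{4n^2}+\xi_n\Big),
\]
where $\xi_n$ is bounded and tends to zero in probability.

We have $\kappa=\sum_{S\subset[r-1]}d\lambda^{|S|}\chi_S\chi_S^\top$, where $\chi_S(i)=\prod_{s\in S}\sigma_i^s$. The variables $\chi_S^\top\tau/\sqrt n$ converge to independent standard Gaussians. Gaussian linearization and $\cosh x\le e^{x^2/2}$ give $\E e^{\tau^\top M\tau/2}\le\det(I-M_+)^{-1/2}$ whenever $\|M\|<1$. The matrix $\lambda^2\kappa/n$ has bounded rank and its norm tends to $d\lambda^2<1$. So the integrand has a bounded moment of some order above one. With $\gamma_S=d\lambda^{2+|S|}$, we obtain
\[
\E L_r^2\to\prod_S(1-\gamma_S)^{-1/2}e^{-\gamma_S/2-\gamma_S^2/4}
=\exp\sum_{k\ge3}\sum_S\frac{\gamma_S^k}{2k}=\exp\sum_{k\ge3}\mu_k\delta_k^2 .
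\]
So Janson's theorem applies. Its conclusion does not depend on the signs we conditioned on, and hence also holds for the joint laws of $(\sigma^1,\dots,\sigma^{r-1},G)$.

Call a sequence of random variables \emph{cycle-determined} if, for large $n$, it can be approximated in probability to any fixed accuracy by a bounded function of finitely many $X_k$. We have shown that $L_r$ is cycle-determined. By contiguity it is uniformly integrable, so the approximation also holds in $L^1$. Therefore $L_r'=\E[L_r\mid\sigma^1,G]$ is cycle-determined too.

The variable $L'_r$ is the likelihood ratio of $(\sigma^1,G)$ under $P_r$ against $P_{r-1}$. The laws of this pair under $P_1,\dots,P_R$ are mutually contiguous, so $L_r'$ and $1/L_r'$ are tight under each of them. It follows that $\Lambda=1/\prod_{r=2}^RL_r'$, which is the ratio of $P_1$ against $P_R$, is cycle-determined and uniformly integrable under $P_R$.

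Choose a bounded positive function $w$ of finitely many $X_k$ with $\limsup\E_{P_R}|\Lambda-w|\le\eta/3$. Write $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^R)$ and set
\[
\mathsf K(G\mid\boldsymbol\sigma)=w(G)P_R(G\mid\boldsymbol\sigma)/W(\boldsymbol\sigma),\qquad W(\boldsymbol\sigma)=\E_{P_R}[w\mid\boldsymbol\sigma].
\]
This kernel is symmetric. By the conditional Poisson limit, $W$ converges in probability to a constant within $\eta/3$ of one. The $L^1$ distance between the resulting law of $(\sigma^1,G)$ and $P_1$ is at most $\E|W-1|+\E_{P_R}|w-\Lambda|\le\eta$ for large $n$.
\end{proof}

\subsection{Below the threshold}

Fix $T$ and $\delta>0$. We construct, for large $n$, a stationary model whose lag-one coefficient is at most $\delta$ and in which $\E(\hat\sigma^\top\sigma/n)^2\le\delta$ for every estimator. Taking $\delta=\min\{1/T,\ad(T)\}$ and letting $T$ grow slowly with $n$ then proves part (b).

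Let $N$ be a large constant. To each integer interval $I$ with $1\le|I|\le T$, attach $N^{T+1-|I|}$ independent uniform sign vectors, called \emph{decoys}. Given $\sigma$ and the decoys, draw $G_1,\dots,G_T$ independently from $\mathsf K$. The inputs for $G_t$ are $\sigma$ and all decoys whose intervals contain $t$. Their number $R$ does not depend on $t$ or $n$, and the sequence is stationary.

\emph{Mixing.} Fix $\sigma$ and $t$. Take centered functions of $(G_s)_{s\le t}$ and of $(G_s)_{s>t}$, and let $f$ and $g$ be their conditional expectations given the decoys. Call a decoy \emph{shared} if its interval contains $t$ and $t+1$. In the Hoeffding decompositions $f=\sum_Sf_S$ and $g=\sum_Sg_S$, only nonempty sets $S$ of shared decoys contribute to $\E fg$.

Group the decoys whose intervals contain $t$ by their left endpoints. In each group, the proportion of shared decoys is at most $1/N$. By the symmetry of $\mathsf K$, the function $f$ is invariant under permutations within the groups. A uniformly random such permutation maps a given nonempty $S$ into the shared decoys with probability at most $1/N$. Hence
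\[
\sum_{S\ne\emptyset\text{ shared}}\E f_S^2\le\E f^2/N ,
\]
and the maximal correlation at lag one is at most $N^{-1/2}$. A similar use of symmetry appears in \cite{DKS}.

\emph{Estimation.} The joint law of the graphs, $\sigma$ and the $N$ decoys with interval $[T]$ is invariant under permutations of these $N+1$ vectors. The vectors are asymptotically orthogonal. Bessel's inequality therefore gives $\E(\hat\sigma^\top\sigma/n)^2\le(1+o(1))/(N+1)$.

\emph{Exact marginals.} Let $e(\sigma)$ be the total variation distance between the law of $G_t$ given $\sigma$ and the planted partition law. Lemma \ref{quiet} gives $\E e(\sigma)\le\eta$. If $e(\sigma)\le\sqrt\eta$, pass each $G_t$ independently through a maximal coupling to obtain a layer with exactly the right law. Otherwise use independent layers.

For every $\sigma$, the lag-one coefficient $\alpha$ is now at most $N^{-1/2}+3T\sqrt\eta$. The joint law of labels and layers has changed by at most $(T+1)\sqrt\eta$. Choosing $N$ large and $\eta$ small completes the proof. \qed

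\section{Proof of Theorem \ref{lower}}

Layers can be discarded, so we may take $T=\lfloor T_*^{1-\eps}\rfloor$ and $n$ large.

\subsection{A system of intervals}

\begin{lem}\label{bars}
We have $T=n^{o(1)}$ and $\ad(T)=n^{-o(1)}$. There is a finite family $(I_\beta)_{\beta\in\mathcal B}$ of integer intervals in $[T]$, with repetitions, such that $\nu(s,u)=\#\{\beta:[s,u]\subset I_\beta\}$ has the following properties.
\begin{itemize}
\item[(i)] $R:=2^{\nu(t,t)}$ does not depend on $t$, and $R\le n^{1-\eps/20}$. Also $R_0:=2^{\nu(1,T)}\ge n^{\eps/20}/2$.
\item[(ii)] For $t<t'$,
\[
\sum_{s,u}2^{\nu(s,u)-[\nu(s,t)+\nu(t',u)]/2}\le\ad(t'-t)/8,
\]
where $s$ and $u$ range over the left and right endpoints of the intervals that contain $[t,t']$.
\end{itemize}
\end{lem}

\begin{proof}
Put $\theta=\eps/12$ and fix integers $k,q$ with $2^{1-k}\le\theta/2$ and $k/q\le\theta/2$. Let $J=\lceil\log_2T\rceil+k$ and $h_*=h(2^J)$, so that $h_*/\log J\to\infty$. Since $h$ is nondecreasing,
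\begin{equation}\label{budget}
\log n>H(T_*/2)\ge H(2^J)+\tfrac\eps2Jh_* .
\end{equation}
In particular, $J$ and $h_*$ are $o(\log n)$, which proves the first sentence.

For $0\le j<J$ and $D=2^j$, take the real intervals $[y,y+D)$ with $y\in(D/q)\mathbb Z$, each repeated
\[
w_j=\Big\lceil\frac{h(2^{j+1})+2\theta h_*}{q\log2}\Big\rceil
\]
times. Intersect them with $[T]$ and discard the empty ones. Add $\lfloor(\eps/20)\log_2n\rfloor$ copies of $[T]$.

Each $t$ lies in exactly $q\sum_jw_j$ intervals of the first kind. By \eqref{budget} and $H(2^J)\le2Jh_*$,
\[
(\log2)\,q\sum_jw_j\le H(2^J)+\tfrac\eps4Jh_*\le(1-\eps/10)\log n .
\]
This proves (i).

For (ii), put $m=t'-t$, $L=u-s$ and $\phi(x)=(1-x)_+$. At scale $D$, not counting repetitions, at least $q[\phi((t-s)/D)-\phi(L/D)]-1$ intervals contain $[s,t]$ but not $u$. Likewise, at least $q[\phi((u-t')/D)-\phi(L/D)]-1$ contain $[t',u]$ but not $s$. Since $\phi$ is convex and nonincreasing, the two counts add up to at least
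\[
2q[\phi(L/2D)-\phi(L/D)]-2 .
\]
Sum this over the $k$ consecutive scales starting at the power of two in $(L/2,L]$. The sum telescopes and is at least $2q(1-2^{1-k})-2k\ge2q(1-\theta)$. At these scales $h(2D)\ge h(m)$. So each term in (ii) is at most
\[
\exp\{-(1-\theta)(h(m)+2\theta h_*)\}\le\ad(m)e^{-\theta h_*/2}.
\]
There are at most $(qJ+1)^2$ terms, and (ii) follows.
\end{proof}

For $0\ne v\in\mathbb F_2^{\mathcal B}$ put $I(v)=\bigcap_{\beta:v_\beta=1}I_\beta$. At most $2^{\nu(s,u)}$ vectors have $I(v)=[s,u]$.

\subsection{A mixing sequence of partitions}

Give each vertex $i$ an independent uniform vector $x(i)\in\mathbb F_2^{\mathcal B}$, independent of $z$. Let $\cP_t$ be the unlabeled partition of $[n]$ according to the value of $(x_\beta(i):t\in I_\beta)$.

\begin{lem}\label{part}
The sequence $(\cP_t)$ is $\rho$-mixing.
\end{lem}

\begin{proof}
Let $t<t'$. Let $f$ be a function of $(\cP_s)_{s\le t}$ and $g$ a function of $(\cP_s)_{s\ge t'}$, both centered with unit variance. Expand them in the characters of $(\mathbb F_2^{\mathcal B})^n$, which are indexed by tuples $(v_1,\dots,v_n)$. For $v\ne0$, let $F(v)^2$ be the sum of the squared coefficients of $f$ over the tuples whose first nonzero entry is $v$. Define $G(v)$ from $g$ in the same way. Then
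\[
\sum_vF(v)^2=\sum_vG(v)^2=1,\qquad|\E fg|\le\sum_vF(v)G(v).
\]
If $F(v)G(v)\ne0$, then every interval in the support of $v$ meets both $[1,t]$ and $[t',T]$. So $I(v)=[s,u]$ contains $[t,t']$.

Choose $\beta$ with $v_\beta=1$ whose interval has left endpoint $s$. Let $\beta'\ne\beta$ satisfy $I_{\beta'}\supset[s,t]$. Replacing $x_\beta(i)$ by $x_\beta(i)+x_{\beta'}(i)$ for all $i$ does not change $\cP_1,\dots,\cP_t$. On frequencies, this substitution acts at every vertex by the invertible map $v_{\beta'}\mapsto v_{\beta'}+v_\beta$. So $F$ is invariant under all these maps, and is constant on a set of $2^{\nu(s,t)-1}$ vectors containing $v$.

Hence $F(v)^2\le2^{1-\nu(s,t)}$. In the same way $G(v)^2\le2^{1-\nu(t',u)}$. Lemma \ref{bars}(ii) now gives $|\E fg|\le\ad(t'-t)/4$.
\end{proof}

\subsection{Proof of part (a)}

\emph{Construction.} At time $t$, the bits $(x_\beta:t\in I_\beta)$ divide each community into $R$ \emph{cells}, which may be empty. Put $p=(a-b)/(n-b)$. Independently for each $t$ and each community $k$, draw an auxiliary graph $G(n_k,p)$. Assign each of its components with at least two vertices to an independent uniform cell of $\mathcal C_k$.

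If no cell is assigned more vertices than it has, embed the components in their cells by uniformly random injections. Otherwise, place the auxiliary graph on $\mathcal C_k$ by a uniformly random bijection. Layer $t$ is the union of these $K$ graphs and an independent $G(n,b/n)$.

Given $z$, the $K$ graphs are independent copies of $G(n_k,p)$, by (F4). Since $(1-p)(1-b/n)=1-a/n$, each layer has exactly the law $\mathrm{PP}(K,a,b)$. The rule for layer $t$ depends only on $z$ and $\cP_t$. So the model is $\rho$-mixing by Lemma \ref{part} and (F2).

\emph{A typical event.} Let $\ell=\lceil\log^2n\rceil$. With probability $1-o(1)$ the following hold for all $k$ and $t$.
\begin{enumerate}
\item $|n_k-n/K|\le\sqrt{n\ell}$, and all cell sizes are within ten percent of $n/(KR)$.
\item Every auxiliary graph has components of size at most $\ell$, and has at most $0.7n/K$ non-isolated vertices.
\item No cell overflows.
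\end{enumerate}
Item 1 follows from Chernoff's bound, because $n/R\ge n^{\eps/20}$. For item 2, note that $n_kp\to(a-b)/K<1$. So component sizes have exponential tails, and the number of isolated vertices has mean at least $n_k/e$ and variance $O(n)$. Given item 2, the load of a cell is a sum of independent variables in $[0,\ell]$ with mean at most $0.7n/(KR)$, and Chernoff's bound gives item 3. The union bound over $t$ is valid because $T=n^{o(1)}$.

\emph{The hidden grouping.} The pair formed by $z_i$ and $(x_\beta(i):I_\beta=[T])$ is uniform on a set of size $KR_0$. Write it as $\pi(y_i)$, where the $y_i$ are independent and uniform on $[KR_0]$, and $\pi$ is an independent uniform bijection. Condition on the $y_i$ and on all the other bits, and reveal them to the estimator. This fixes the $KR$ cells at each time. The bijection $\pi$ remains uniform and decides which cells form each community. Call $\pi$ \emph{balanced} if $|n_k-n/K|\le\sqrt{n\ell}$ for all $k$.

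For one layer, let $N_{e,r}$ be the number of components of size $r\ge2$ assigned to cell $e$. Given a table $N=(N_{e,r})$ without overflow, the law of the layer does not depend on $\pi$. Indeed, its components are independent copies of $G(r,p)$ conditioned to be connected, placed uniformly in their cells. It remains to bound what the tables say about $\pi$.

Call $N$ \emph{regular} if it has only sizes $r\le\ell$ and uses at most $0.7n$ vertices. Let $i_k$ be the number of unused vertices in community $k$. The total $i=\sum_ki_k\ge0.3n$ depends only on $N$. Let
\[
w_r=\pr(G(r,p)\text{ is connected})\,(1-p)^{-r^2/2}/r! .
\]
Counting set partitions shows that, when all $i_k\ge0$, the probability of $N$ is
\begin{equation}\label{table}
P_\pi(N)=w_1^{\,i}\prod_{e,r}\frac{(w_r/R)^{N_{e,r}}}{N_{e,r}!}\ \prod_k\frac{n_k!\,(1-p)^{n_k^2/2}}{i_k!},
\end{equation}
and otherwise it is zero.

Let $\tilde P(N)$ be the right side of \eqref{table} with $n_k$ replaced by $n/K$ and $i_k$ by $i/K$, reading factorials as Gamma functions. It does not depend on $\pi$. The function $\log x!$ is convex, with second derivative at most $1/x$. In a Taylor expansion the linear terms cancel when summed over $k$. So, for balanced $\pi$ and regular $N$,
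\begin{equation}\label{compare}
\begin{aligned}
P_\pi(N)&\le e^{C\ell}\tilde P(N),\\
P_\pi(N)&\ge e^{-C\ell}\tilde P(N)\quad\text{if }\max_k|i_k-i/K|\le(2K+1)\sqrt{n\ell}.
\end{aligned}
\end{equation}

Fix a balanced $\pi$ and the totals $\sum_eN_{e,r}$. Under $\tilde P$, normalized, the components then fall independently and uniformly into all $KR$ cells. The number of vertices used in community $k$ has mean $(n-i)/K$ and variance at most $n\ell$. By Chebyshev's inequality, the condition in \eqref{compare} holds with probability at least $1/2$. Since $P_\pi$ has total mass one, the regular tables have total $\tilde P$-mass at most $2e^{C\ell}$.

Normalizing $\tilde P$ therefore gives a probability $Q$, not depending on $\pi$, such that $P_\pi(N)\le e^{C\ell}Q(N)$ for all balanced $\pi$ and regular $N$.

\emph{Conclusion.} Draw all $T$ tables from the laws $Q$ instead. On the typical event, the true probabilities are at most $e^{CT\ell}$ times the new ones. In the new experiment the data are independent of $\pi$.

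The bijection $\pi$ distributes the $KR_0$ classes $\{i:y_i=y\}$ equally among the communities, and each class has size at most $2n/(KR_0)$. This is an independent uniform assignment, conditioned on an event of probability at least $(KR_0+1)^{-K}$. Hoeffding's inequality gives, for every estimator,
\[
\pr(\err\le1-1/K-\delta)\le o(1)+e^{CT\ell}\,K!\,(KR_0+1)^Ke^{-\delta^2KR_0}.
\]
This tends to zero because $T\ell=n^{o(1)}$ and $R_0\ge n^{\eps/20}/2$. \qed

\subsection{Proof of part (b)}

At most $TR$ vectors $v\ne0$ have $I(v)\ne\emptyset$. Let each vertex independently choose each such $v$ with probability $1/n$, and call the vertex \emph{dormant} during $I=I(v)$. With the remaining probability set $I=\emptyset$. By Lemma \ref{bars},
\[
p_0:=\pr(I\ne\emptyset)\le TR/n\le\ad(T)/8 .
\]

Let $f$ and $g$ be functions of $I\cap[1,t]$ and $I\cap[t',T]$. Shift them so that both vanish at $\emptyset$, and scale them so that $\E f^2=\E g^2=1$. Then $|\E f|,|\E g|\le\sqrt{p_0}$. For $s$ and $u$ as in Lemma \ref{bars}(ii),
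\[
\pr(I=[s,u])\le\frac{2^{\nu(s,u)}}n,\qquad\pr(I\cap[1,t]=[s,t])\ge\frac{2^{\nu(s,t)-1}}n .
\]
So $f([s,t])^2\le n2^{1-\nu(s,t)}$, and similarly $g([t',u])^2\le n2^{1-\nu(t',u)}$. Lemma \ref{bars}(ii) gives $|\E fg|\le\ad(t'-t)/4$. The correlation of $f$ and $g$ is thus at most
\[
\frac{\ad(t'-t)/4+p_0}{1-p_0}\le\ad(t'-t).
\]
By (F2), the sets of dormant vertices form a $\rho$-mixing sequence.

For each $t$, draw an independent block model graph with matrix $B^{(t)}$. Relabel it by a community-preserving permutation, chosen uniformly among those that make all dormant vertices isolated. If there is no such permutation, choose uniformly among all community-preserving ones. By (F4) and (F2), this gives a $\rho$-mixing model with the required marginals.

With probability $1-o(1)$, every layer has at least $cn$ isolated vertices in each community, while only $o(n)$ vertices are ever dormant. So all the relabelings succeed. A vertex is dormant throughout $[T]$ with probability $(R_0-1)/n$. Hence the set $O$ of vertices isolated in every layer contains a diverging number of vertices of each community.

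The joint law of the labels and layers is invariant under all vertex permutations, and permutations of $O$ fix the data. Given the data, the labels outside $O$ and the label counts in $O$, the labels on $O$ are therefore uniform over at least $|O|$ arrangements. The conditional probability of exact recovery is at most $K!/|O|$, which tends to zero. \qed

\section{Proof of Theorem \ref{upper}}

\subsection{An operator norm bound}

The published matrix inequalities for dependent sequences that we know of use $\beta$-mixing or a Markov structure; see \cite{BMY,GLSS}. We prove the bound that we need. Separating blocks by gaps at every scale is an idea from \cite{MPR}, and dyadic sums of mixing coefficients appear in the scalar moment bounds of \cite{Shao}.

Call $(X_t)$ \emph{admissible} if it is a mixing sequence of centered symmetric matrices, each taking finitely many values, with $\|X_t\|\le1$. Write $\bar X_L$ for an average of $L$ consecutive terms.

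\begin{prop}\label{norm}
Let Assumption A hold and fix $\eps,\kappa>0$. For admissible $n\times n$ matrices and $T\ge\max\{2,T_*^{1+\eps}\}$,
\[
\E\|\bar X_T\|\le C(h,\eps,\kappa)(\log T)^{-\kappa}.
\]
\end{prop}

A \emph{state} is a positive semidefinite matrix of trace one. For $g\ge0$, let $\cE(L,g)$ be the supremum of $\E\tr(\Omega\bar X_L)$ over admissible sequences of any dimension, fixed states $\Sigma$, and random states $\Omega\preceq e^g\Sigma$. Applying (F1) to the vectors $X_tx$ gives $\|\E\bar X_L^2\|\le v(L)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{base}
\cE(L,g)\le\sqrt{e^gv(L)} .
\end{equation}

\begin{lem}\label{step}
For integers $M,L\ge1$, and for $g\ge0$ and $g'\ge3$,
\[
\cE(2ML,g)\le2\cE(L,g')+12\Big(\frac{(g+1)/M+20e^g\ad(L)}{g'}\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Cut the sequence into $2M$ blocks of length $L$, and treat the odd and the even blocks separately. Let $S_1,\dots,S_M$ be the averages over the blocks of one parity, and let $\cF_1,\dots,\cF_M$ be their $\sigma$-fields. By restricting to the range of $\Sigma$, we may assume $\Sigma\succ0$.

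Put $\Gamma=(\Omega+\Sigma)/2$, $\bar\Gamma=\E\Gamma$ and $\Gamma_\cF=\E[\Gamma\mid\cF]$. Then $\Gamma_\cF\preceq2e^g\bar\Gamma$. Define
\[
D_\cF=\tr\Gamma_\cF(\log\Gamma_\cF-\log\bar\Gamma),\qquad\chi(\cF)=\E D_\cF .
\]
The logarithm is operator monotone, so $\chi(\cF)\le g+1$.

Consider the inner product $(X,Y)=\int_0^\infty\tr X(\bar\Gamma+s)^{-1}Y(\bar\Gamma+s)^{-1}\,ds$. It is nonnegative on pairs of positive semidefinite matrices, and $(X,\bar\Gamma)=\tr X$. Hence $(\Gamma_\cF,\Gamma_\cF)\le2e^g$. Lieb's triple matrix inequality \cite{Lieb} states that $\tr\exp(\log X+\log Y-\log\bar\Gamma)\le(X,Y)$ for $X,Y\succ0$. By the Gibbs variational principle, Lieb's inequality, Jensen's inequality and (F1),
\begin{align*}
\chi(\cF)+\chi(\cG)-\chi(\cF\vee\cG)
&\le\E\log\tr\exp(\log\Gamma_\cF+\log\Gamma_\cG-\log\bar\Gamma)\\
&\le\log\E(\Gamma_\cF,\Gamma_\cG)\le20e^g\alpha(\cF,\cG).
\end{align*}
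Adding the blocks one at a time gives
\begin{equation}\label{info}
\frac1M\sum_i\chi(\cF_i)\le\frac{g+1}M+20e^g\ad(L).
\end{equation}

Next we smooth $\Gamma_i=\Gamma_{\cF_i}$, following \cite{DR}. Put $R=e^{g'}-1$, $W=R\bar\Gamma$ and $\Delta=(\Gamma_i-W)_+$. Let $\Pi$ project onto the range of $\Delta$, and let $x=\tr\Pi\Gamma_i$. Then $\tr\Delta\le x$ and $\tr\Pi\bar\Gamma\le x/R$. Relative entropy does not increase under the measurement $(\Pi,I-\Pi)$, so
\[
D_{\cF_i}\ge x\log R+(1-x)\log(1-x)\ge x(\log R-1)\ge\tfrac{g'}2\tr\Delta .
\]
The matrix $G=W^{1/2}(W+\Delta)^{-1/2}$ is a contraction. Since $\Gamma_i\preceq W+\Delta$, we have $G\Gamma_iG^\top\preceq W$ and
\[
\|\Gamma_i-G\Gamma_iG^\top\|_1\le2\|(I-G)\Gamma_i^{1/2}\|_F\le2\|(W+\Delta)^{1/2}-W^{1/2}\|_F\le2\sqrt{\tr\Delta}.
\]
The last step uses $(W+\Delta)^{1/2}\succeq W^{1/2}$.

Add a multiple of $\bar\Gamma$ to $G\Gamma_iG^\top$ to restore trace one. This gives a state $\Gamma_i'\preceq e^{g'}\bar\Gamma$ with $\|\Gamma_i-\Gamma_i'\|_1\le6\sqrt{D_{\cF_i}/g'}$. Therefore
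\[
\E\tr\Omega S_i=2\E\tr\Gamma_iS_i\le2\cE(L,g')+12\sqrt{\chi(\cF_i)/g'} .
\]
Average over $i$ and use \eqref{info}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{norm}]
Let $U=2^J$ be the largest power of two with $U^{1+\eps}\le T$. Then $H(U)\ge\log n$. We may assume that $J$ is large, and then $J\asymp\log T$. Put
\[
\theta=\min(\eps,1)/200,\qquad h_*=h(U),\qquad\ell=\lceil U^\theta\rceil .
\]
Call a quantity \emph{negligible} if it is $O(J^{-C})$ for every $C$, uniformly in the sequence and its dimension. By Assumption A, $e^{-ch_*}$, $e^{-ch(U^c)}$ and $v(U^c)$ are negligible for every fixed $c>0$.

In Steps 1 and 2, $m\le U$ is a positive integer and $g=h(m)-\theta h_*$.

\medskip\emph{Step 1. If $g>0$ and $L\ge\ell^4m$, then $\cE(L,g)$ is negligible.}

Let $k=\lceil1/\theta\rceil$ and $s=\lceil h(m)^{1/k}\rceil$. Let $u$ be a fixed integer power of $J$. Since $h(m)\le h(1)m$, we have $h(m)\le s^k\le Cm$ and $s\le C\ell$. For $0\le i\le k$ put
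\[
L_i=\lceil\ell m/s^k\rceil(2su)^{k+1-i},\qquad g_i=\max\{3,g/s^i\}.
\]
Then $L_0\le\ell^3m$, $L_k\ge\ell/C$ and $g_k=3$. Also $L_{i+1}\ge m/s^i$, so Assumption A gives $h(L_{i+1})\ge h(m)/s^i$. As $g\le(1-\theta)h(m)$, the quantity
\[
e^{g_i}\ad(L_{i+1})\le e^{3-\theta h(L_{i+1})}
\]
is negligible. Moreover $(g_i+1)/(su\,g_{i+1})\le2/u$.

Apply Lemma \ref{step} $k$ times with $M=su$, and then \eqref{base}. This gives $\cE(L_0,g)\le Cu^{-1/2}$. Cutting into blocks of length $L_0$ gives $\cE(L,g)\le Cu^{-1/2}+1/\ell$. The power defining $u$ was arbitrary, so the claim follows.

\medskip\emph{Step 2. If $L\ge\ell^5m$, there is an orthogonal projection $Q$, a function of $\bar X_L$, such that $\|\E Q\|\le2e^{-g}$ and $\E\|\bar X_L-Q\bar X_LQ\|$ is negligible.}

If $g\le0$, take $Q=I$. Otherwise let $S_i$ be the averages over consecutive blocks of length $\ell$. The square is operator convex, so $\bar X_L^2\preceq(\ell/L)(\sum_iS_i^2+I)$. The sequence $S_i^2-\E S_i^2$ is admissible, and $\|\E S_i^2\|\le v(\ell)$. By Step 1 there is a negligible $\eta>0$ such that $\E\tr\Omega\bar X_L^2\le\eta$ for every state $\Sigma$ and every random state $\Omega\preceq e^g\Sigma$. The bound also holds when $\tr\Omega<1$, because we can add a multiple of $e^g\Sigma-\Omega$.

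The supremum just bounded is the dual of the finite, strictly feasible semidefinite program
\[
\min\big\{\E y+e^g\|\E V\|:\ \bar X_L^2\preceq yI+V,\ y\ge0,\ V\succeq0\big\},
\]
in which $y$ and $V$ are functions of $\bar X_L$. By strong duality some feasible pair has value at most $2\eta$. Take $Q=1_{V>\eta}$. Then $\|\E Q\|\le\|\E V\|/\eta\le2e^{-g}$, and
\[
\E\|\bar X_L-Q\bar X_LQ\|\le2\E\|\bar X_L(I-Q)\|\le2\E\sqrt{y+\eta}\le2\sqrt{3\eta}.
\]

\medskip\emph{Step 3. Counting eigenvalues of a sum.}

Let $N_A(x)$ be the number of eigenvalues of $A$ above $x$. For symmetric $A,B$ and $x>0$, put $\Pi_s=1_{A>(1+s)x}$ and $\Pi_s'=1_{B>(1-s)x}$. We claim that
\begin{equation}\label{count}
N_{(A+B)/2}((1+\theta^2)x)\le N_A((1+\theta)x)+N_B((1+\theta)x)+\frac1{2\theta^3}\int_{-\theta}^\theta\tr\Pi_s\Pi_s'\,ds .
\end{equation}
Cap the eigenvalues of $A$ and $B$ at $(1+\theta)x$. The rank of this change is at most the sum of the first two terms. The capped $A$ is at most $(1-\theta)xI+x\int_{-\theta}^\theta\Pi_s\,ds$, and similarly for $B$. So the sum of the capped matrices is at most $2xI+xF$, where
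\[
F=\int_{-\theta}^\theta(\Pi_s+\Pi_s'-I)_+\,ds .
\]
The positive eigenvalues of $\Pi+\Pi'-I$ are the nonzero cosines of the principal angles between the two ranges. Hence $\|(\Pi+\Pi'-I)_+\|_F^2=\tr\Pi\Pi'$, and $\|F\|_F^2\le2\theta\int\tr\Pi_s\Pi_s'\,ds$. Finally $N_F(2\theta^2)\le\|F\|_F^2/(4\theta^4)$, which proves \eqref{count}.

\medskip\emph{Step 4. Doubling.}

Put $p=2h_*/\theta$ and $\Phi(A)=\tr A_+^p=\int_0^\infty px^{p-1}N_A(x)\,dx$. Let $J'=\lceil(1+8\theta)J\rceil$ and $m_j=2^{\min(j,J)}$. Define
\[
l_0=\ell^5,\quad l_{j+1}=2l_j+m_j,\qquad r_0=n,\quad r_{j+1}=r_je^{-h(m_j)+6\theta h_*}.
\]
For $j\le J'+1$ and each block of length $l_j$, we construct a symmetric matrix $S$, a function of that block, such that $\Phi(S)\le r_j$ always and $\E\|\bar X_{l_j}-S\|$ is negligible. For $j=0$ take $S=\bar X_{l_0}$.

A block of length $l_{j+1}$ consists of two blocks of length $l_j$ and a gap of length $m_j$. Let $S_1,S_2$ be the matrices of the two blocks. Let $Q_1,Q_2$ be their projections from Step 2, with $m=m_j$. Put $A=Q_1S_1Q_1$ and $B=Q_2S_2Q_2$. By interlacing, $\Phi(A)\le r_j$ and $\Phi(B)\le r_j$.

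View $x\mapsto\Pi_s$ and $x\mapsto\Pi_s'$ as vectors $\xi$ and $\zeta$ in the Hilbert space with squared norm $\int_0^\infty px^{p-1}\|\cdot\|_F^2\,dx$. Then $\|\xi\|^2\le(1+s)^{-p}r_j$ and $\|\zeta\|^2\le(1-s)^{-p}r_j$. Since $\Pi_s\preceq Q_1$, we have $\|\E\Pi_s\|_F^2\le2e^{-g}\E\tr\Pi_s$. So $\|\E\xi\|^2\le2e^{-g}\E\|\xi\|^2$, and the same holds for $\zeta$. As $\ad(m_j)\le e^{-g}$, (F1) gives
\[
\E\langle\xi,\zeta\rangle\le12e^{-g}(1-\theta^2)^{-p/2}r_j .
\]
Integrate \eqref{count} against $px^{p-1}\,dx$. We have $(1+\theta)^{-p}\le e^{-h_*}\le e^{-g}$, and both $(1+\theta^2)^p$ and $(1-\theta^2)^{-p/2}$ are at most $e^{2\theta h_*}$. Hence
\[
\E\Phi\big((A+B)/2\big)\le14\theta^{-2}e^{-g+4\theta h_*}r_j=14\theta^{-2}e^{-\theta h_*}r_{j+1}.
\]
Set $S=(A+B)/2$ if $\Phi((A+B)/2)\le r_{j+1}$, and $S=0$ otherwise. By Markov's inequality, the second case has negligible probability. This truncation, the gap and the projections each add a negligible amount to the expected error. There are $O(J)$ levels, so the total error is negligible.

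Finally, $\sum_{j\le J'}h(m_j)\ge\log n+8\theta Jh_*$ and $6(J'+1)\le7J$. So $r_{J'+1}\le e^{-\theta Jh_*}$. At the last level the largest eigenvalue of $S$ is therefore at most $r_{J'+1}^{1/p}\le e^{-\theta^2J/2}$.

Since $l_{J'+1}\le U^{1+14\theta}$, blocks of this length cover all but a negligible fraction of $[T]$. Thus $\E\|(\bar X_T)_+\|$ is negligible. The same argument applies to $-X_t$.
\end{proof}

\subsection{Analysis of Algorithm 2}

Constants now depend on $c_0$, $\eps$ and $h$. Note that $K\le1/c_0$ and $D\to\infty$. Define
\[
\Lambda=\diag\Big(\frac1n\sum_{i\in\mathcal C_k}\psi_i^2\Big),\qquad
M=\frac1T\sum_t\E\big[(nB^{(t)})\Lambda(nB^{(t)})\big],\qquad
P_{ij}=\frac{\psi_i\psi_jM_{z_iz_j}}n .
\]
By \eqref{cond}, $\Lambda\succeq cI$ and $M\succeq cI$, and the entries of $M$ lie in $[0,C]$.

Without pruning, the mean of $Y_{ij}$ would be $P_{ij}+O(n^{-2})$ for $i\ne j$. Given that a path of length two is present, each of its vertices has bounded expected degree. So pruning destroys the path with probability $O(1/D)$. Hence $|\E Y_{ij}-P_{ij}|\le C/(nD)$ for $i\ne j$, while $P_{ii}\le C/n$.

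The matrices $Y_t$ are nonnegative, with row sums at most $D^2$. Apply Proposition \ref{norm} with $\kappa=4$ to $(Y_t-\E Y_t)/(2D^2)$, and to the diagonal matrices $\diag((Y_t-\E Y_t)\mathbf 1_{\mathcal C_k})/D^2$. By Markov's inequality, with probability $1-O(1/D)$,
\begin{equation}\label{good}
\|Y-P\|\le\delta,\qquad\max_{i,k}|((Y-P)Z)_{ik}|\le\delta,\qquad\text{where }\delta=C/D .
\end{equation}
The rest of the proof is deterministic on this event.

\emph{The spectral step.} The nonzero eigenvalues of $P$ are those of $\Lambda^{1/2}M\Lambda^{1/2}\succeq cI$. Weyl's inequality gives $\hat K=K$. Let the columns of $U$ be the corresponding eigenvectors of $P$. The rows of $U$ have norm at least $c/\sqrt n$. After normalization they take $K$ orthonormal values, one for each community.

By the Davis--Kahan theorem, $\|\hat U-UO\|_F\le C\delta$ for some orthogonal $O$. After the rows are normalized, the squared Frobenius distance is at most $Cn\delta^2$. By (F3), Step 2 of the algorithm misclassifies $o(n)$ vertices.

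\emph{The refinement.} Let $s_k=n^{-1}\sum_{i\in\mathcal C_k}\psi_i$. For $i\in\mathcal C_k$, the vector $(PZ)_{i,*}/(P\mathbf 1)_i$ equals the $k$th row $\mu_k$ of $\diag(Ms)^{-1}M\diag(s)$. This matrix has least singular value at least $c$, so the $\mu_k$ are at mutual distance at least $c$. By \eqref{good}, $(Y\mathbf 1)_i=(P\mathbf 1)_i+O(\delta)\ge c$ for all $i$.

Suppose $\hat Z$ has $m=o(n)$ errors, after relabeling. Write
\[
Y\hat Z=PZ+(Y-P)Z+P(\hat Z-Z)+(Y-P)(\hat Z-Z).
\]
Every row of the second and third terms has norm $O(\delta+m/n)$. The last term has squared Frobenius norm at most $2\delta^2m$. So at most $2\delta m$ of its rows have norm above $\sqrt\delta$. All other vertices have $r_i=\mu_{z_i}+o(1)$, uniformly.

The profiles are probability vectors, so the class averages are $\mu_k+o(1)$. Hence all but at most $2\delta m\le m/2$ vertices are classified correctly in the next round. After $\lceil\log_2n\rceil$ rounds no error remains. \qed

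\end{document}
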